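# The Limits of the Guard-Zone Remedy for Wrong Samples from Normal Classes

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The generalized guard-zone algorithm learns a class mean from mislabeled samples by ignoring those outside an ellipsoid centered at the current estimate. We ask how small its limiting error can be when it accepts at least a fraction $\delta$ of the samples and the ellipsoids may depend on the past in any way. We assume normal classes with a common known covariance matrix, a proportion of wrong samples below $1/2$, and a biased unguarded estimate. For two classes and at least two features, the least error is shown to be of exact order $\delta^{1/3}$ as $\delta\to0$. The lower bound holds almost surely for all centrally symmetric zones. Ellipsoids of bounded eccentricity leave an error bounded away from zero. When any finite number of classes is allowed, the worst exponent is $1/4$, $1/8$ or $1/12$, depending on the proportion of wrong samples.

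## 1. INTRODUCTION

Recursive estimates of class means are generally biased when some training samples carry wrong labels [2]. Pal and Pal [1] studied a remedy, the generalized guard-zone algorithm (GGA) of [5], which grew out of the procedures of Chien [3] and Pal et al. [4]. Assuming that the probability of accepting a sample stays above some $\delta>0$, they gave conditions for the GGA to do better than the unguarded recursion. They left its optimal tuning open. Bounds for the threshold appear in [6], and a stepwise choice based on mean squared error in [7]. These works do not say how much of the error *any* tuning could remove.

Neighboring theories do not settle this question. With a fixed ball, the GGA is a recursive form of Huber's skipped mean [8] and of the mean shift procedure [9]. Shrinking the ball leads to a mode of the contaminated density, which in general is not the true mean. On the other hand, other methods estimate the true mean consistently when the wrong classes are translates of a normal right class [10, 11]. A lower bound must therefore come from the geometry of the zones, since the data contain enough information.

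The present work determines the order of the least error for normal classes with a common known covariance matrix, when the unguarded estimate is biased and the proportion $\epsilon$ of wrong samples is below $1/2$. The findings are as follows.

i. For two classes, no choice of thresholds brings the error below a positive constant, as long as the acceptance rate is positive and the zones have bounded eccentricity.

ii. With two or more features, switching among thin tilted ellipsoids reduces this error to order $\delta^{1/3}$. No sequence of centrally symmetric zones achieves a smaller order.

iii. With two or more features and any finite number of classes, the worst order is $\delta^{1/4}$ for $\epsilon\le1/3$, $\delta^{1/8}$ for $1/3<\epsilon\le7/15$, and $\delta^{1/12}$ for $7/15<\epsilon<1/2$.

We know of no earlier result giving either side of this trade-off. Several of the tools are borrowed. Positive spanning conditions come from control theory [12], the nearest-point argument of Appendix C follows Bony [13], and the comparison of a recursion with a differential equation is standard [14]. The numbers $1/3$ and $7/15$ come from the classical bound on an atom of a law with given moments [15]. Normal moments are treated in [16], and the threshold $1/3$ appears in [17]. Gauss quadrature was used to build unfavorable normal mixtures in [18, 19].

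## 2. THE ALGORITHM AND ITS PERFORMANCE INDEX

Let $X_1,X_2,\ldots\in\mathbb R^N$ be the samples labeled 1. They are independent, with a common density $p$. The GGA for the mean starts from $\hat\mu_1=X_1$ and continues by

$$\hat\mu_t=\hat\mu_{t-1}+a_tZ_t,\qquad Z_t=I_t\,(X_t-\hat\mu_{t-1}),\qquad I_t=\mathbf 1\{X_t-\hat\mu_{t-1}\in K_t\}.\tag{1}$$

Here $K_t=\{z:z'B_tz\le\lambda_t^2\}$, with $B_t$ positive definite and $\lambda_t>0$. The word *ellipsoid* will always mean a set of this form. We assume:

(H1) The gains are fixed numbers with $0<a_t\le1$, $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

The choice $a_t=1/t$ of [1] is an example. A *rule* selects $K_t$ as a measurable function of $X_1,\ldots,X_{t-1}$. It may not look at $X_t$, since it could then imitate any decision to accept or reject.

Let $\mu_1$ be the true mean. The *limiting error* and the *acceptance rate* are

$$\mathcal E=\limsup_{t\to\infty}\|\hat\mu_t-\mu_1\|,\qquad \rho=\limsup_{n\to\infty}\frac{\sum_{t=2}^na_tI_t}{\sum_{t=2}^na_t}.$$

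Our performance index is

$$R(\delta)=\inf\{b:\text{ some rule gives }\rho\ge\delta\text{ and }\mathcal E\le b\text{ almost surely}\}.$$

We also write

$$A(x,K)=\int_Kp(x+z)\,dz,\qquad D(x,K)=\int_Kz\,p(x+z)\,dz.$$

Thus $A_t=A(\hat\mu_{t-1},K_t)$ and $D_t=D(\hat\mu_{t-1},K_t)$ are the conditional expectations of $I_t$ and $Z_t$ given the past.

## 3. MODELING THE WRONG SAMPLES

In the labeling model of [1], $p$ is a mixture of the class densities. The weight $\epsilon_i$ is the probability that a sample labeled 1 belongs to class $i$. We assume:

(H2) There are $m\ge2$ classes with positive weights. They are normal, with distinct means $\mu_i$ and a common known covariance matrix.

(H3) $\epsilon=1-\epsilon_1<1/2$, and $\bar\mu=\sum_i\epsilon_i\mu_i$ differs from $\mu_1$.

Linear maps preserve ellipsoids, so we take the covariance matrix to be the identity. The unguarded recursion converges almost surely to $\bar\mu$ [2, 14]. Hence the second part of (H3) only says that there is a bias to remove.

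**Assumptions (H1)–(H3) hold throughout.** The letters $c,C$ denote positive constants that may depend on $p$ and change from line to line. The standard normal density on the line is $\phi$, and $\langle y\rangle$ is the unit mass at $y$.

Consider a line through $\mu_1$ and at least one other class mean. Write the means on it as $\mu_i=\mu_1+\Delta_iv$, $i\in S$, with $\|v\|=1$. Put

$$q_i=\frac{\epsilon_ie^{-\Delta_i^2/2}}{\sum_{l\in S}\epsilon_le^{-\Delta_l^2/2}},\qquad \Lambda(u)=\log\sum_{i\in S}q_ie^{\Delta_iu}.\tag{2}$$

The derivatives of $\Lambda$ are cumulants of laws on a fixed finite set, so each is bounded. Since $\Lambda'$ is bounded and nonconstant, $\Lambda$ is not quadratic. There is therefore a least $j\ge3$ with $\Lambda^{(j)}(0)\ne0$. The *index* $J$ of the mixture is the largest such $j$ over all these lines.

The lower bound needs one further condition, which always holds for two classes (Section 5.1).

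(H4) All the means lie on one line and, for one of its two orientations,

$$\inf_{u>0}\frac{\Lambda(u)-\Lambda(-u)}{u}>0.$$

## 4. LIMITING ERROR OF THE LEARNING ALGORITHM

We need two definitions. A point $x$ is *$\delta$-holdable* if, for every unit vector $\xi$, there is an ellipsoid $K$ with

$$A(x,K)>\delta\quad\text{and}\quad\xi'D(x,K)<0.$$

A *route* is a finite list of pairs $(K,s)$, each consisting of an ellipsoid and a positive duration. Its *endpoint* is obtained by starting at $\bar\mu$ and following each equation $\dot x=D(x,K)$ in turn for its duration. These vector fields are bounded and Lipschitz.

The following three lemmas are proved in Appendices A, B and C.

LEMMA 1. *Assume* (H4), *and let $g(x)=\nabla\log p(x)$.*

(a) *There is $r_0>0$ such that, for $\|x-\mu_1\|\le r_0$ and every Borel set $K=-K$,*

$$g(x)'D(x,K)\ge cA(x,K)^3-C\|x-\mu_1\|^{3J}.$$

(b) *For each $\kappa\ge1$ there is $r_\kappa\in(0,r_0]$ such that $g(x)'D(x,K)\ge cA(x,K)^3$ whenever $\|x-\mu_1\|\le r_\kappa$ and $K$ is an ellipsoid whose longest axis is at most $\kappa$ times its shortest.*

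LEMMA 2. *Let $N\ge2$.*

(a) *For all small $\delta$, there is a $\delta$-holdable point within $C\delta^{1/J}$ of $\mu_1$.*

(b) *Suppose that the means are not collinear and that the numbers $\epsilon_ie^{-\|\mu_i-\mu_1\|^2/2}$ have distinct subset sums. Then $\mu_1$ itself is $\delta$-holdable for all small $\delta$.*

LEMMA 3. *If $N\ge2$, the endpoints of routes are dense in $\mathbb R^N$.*

We first give the lower bound. It applies even to rules that know all the parameters.

THEOREM 1. *Assume* (H4). *Every rule satisfies, almost surely,*

$$\mathcal E\ge c\,\rho^{1/J}.\tag{3}$$

*This remains true if the zones are arbitrary Borel sets with $K_t=-K_t$. Moreover, $\mathcal E\ge r_\kappa$ almost surely on the event that $\rho>0$ and the zones are eventually ellipsoids with axis ratio at most $\kappa$.*

*Proof.* Put $g_t=g(\hat\mu_{t-1})$. The Hessian of $\log p$ is bounded, so

$$\log p(\hat\mu_t)-\log p(\hat\mu_{t-1})\ge a_tg_t'D_t+a_tg_t'(Z_t-D_t)-Ca_t^2\|Z_t\|^2.\tag{4}$$

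Let $\chi_t$ be the indicator of $\|\hat\mu_{t-1}-\mu_1\|\le r_0$. The series

$$\sum a_t\chi_tg_t'(Z_t-D_t),\qquad\sum a_t(I_t-A_t),\qquad\sum a_t^2\chi_t\|Z_t\|^2$$

converge almost surely. Indeed, the first two are martingales bounded in $L^2$, and the third has finite mean.

On $\{\mathcal E<r_0\}$ we have $\chi_t=1$ eventually. Since $p$ is bounded, summing (4) and using Lemma 1(a) gives

$$\sup_n\sum_{t=2}^na_t\left(cA_t^3-C\|\hat\mu_{t-1}-\mu_1\|^{3J}\right)<\infty.$$

Divide the sum by $\sum_{t=2}^na_t$, apply Jensen's inequality, and let $n\to\infty$. This yields $c\rho^3\le C\mathcal E^{3J}$. On $\{\mathcal E\ge r_0\}$, (3) holds because $\rho\le1$.

For the last assertion, the same argument with Lemma 1(b) gives $\rho=0$ whenever $\mathcal E<r_\kappa$. ■

*Note.* Assumption (A11) of [1] is that $P(I_t=1)>\delta$ for all $t$. By Fatou's lemma it implies $E\rho\ge\delta$. Under (H4) it therefore forces $E\,\mathcal E^J\ge c\delta$, and excludes strong consistency.

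THEOREM 2. *Let $N\ge2$. For each $\delta\in(0,1)$ and $b>0$ there is a rule, not depending on $m$, the weights or the means, with the following property. If some $\delta$-holdable point is at distance less than $b$ from $\mu_1$, then $\rho\ge\delta$ and $\mathcal E\le b$ almost surely.*

*Consequently, for all small $\delta$,*

$$R(\delta)\le C\delta^{1/J}.$$

*Under* (H4), *$R(\delta)$ is of exact order $\delta^{1/J}$. Under the hypotheses of Lemma* 2(b), *$R(\delta)=0$ for all small $\delta$.*

*Proof.* We use an auxiliary statistic $\tilde\mu_t$, obtained by the minimum distance method [20]. For each coordinate, choose a mixing law whose convolution with $N(0,1)$ is, to within $1/t$, closest to the empirical distribution function in the supremum norm. Take a median of that law as the coordinate of $\tilde\mu_t$. By the Glivenko–Cantelli theorem and the continuity theorem for characteristic functions, the chosen laws converge weakly to the true mixing law, almost surely. Since $\epsilon_1>1/2$, its median is unique, and $\tilde\mu_t\to\mu_1$.

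*The rule.* A *program* consists of a route, a point $x^*$, and finitely many pairs $(L_l,v_l)$ of an ellipsoid and a vector. All its data are rational. List the programs in a sequence in which each occurs infinitely often. The rule makes successive attempts, and attempt $n$ runs the $n$th program in three stages.

1. Use balls of radius $\|\hat\mu_{t-1}\|+t$, for at least one step, until $\hat\mu_t$ is within $1/n$ of the average of $X_1,\ldots,X_t$.

2. For each pair $(K,s)$ of the route in turn, use $K$ until the gains spent on it add up to at least $s$.

3. At each step use $L_l$, where $l$ is the first index minimizing $(\hat\mu_{t-1}-x^*)'v_l$. Abandon the attempt as soon as $\|\hat\mu_t-\tilde\mu_t\|>b$, or the sum of $a_t(\delta-I_t)$ over this stage exceeds 1.

Almost surely $\|X_t\|\le t$ eventually. If Stage 1 never ended, all late samples would be accepted. Then $\hat\mu_t$ and the sample average would both tend to $\bar\mu$, a contradiction. Stage 2 ends because $\sum a_t=\infty$. If some attempt is never abandoned, then $\rho\ge\delta$ and $\mathcal E\le b$. It remains to exclude infinitely many attempts.

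*A successful program.* Let $x_0$ be $\delta$-holdable with $\|x_0-\mu_1\|<b$. By continuity and compactness of the sphere, there are $\gamma>0$ and finitely many rational ellipsoids $L_l$ such that

$$A(x_0,L_l)>\delta,\qquad\min_l\xi'D(x_0,L_l)\le-3\gamma\quad\text{for all unit }\xi.$$

Choose rational $v_l$ and $r>0$ so that $\|x_0-\mu_1\|+2r<b$ and, for $\|x-x_0\|\le2r$,

$$A(x,L_l)>\delta,\qquad\|D(x,L_l)-v_l\|\le\gamma.$$

Take a rational $x^*$ within $r$ of $x_0$. For $\|x-x^*\|\le r$, the index selected in Stage 3 satisfies

$$(x-x^*)'D(x,L_l)\le-\gamma\|x-x^*\|\le0.\tag{5}$$

By Lemma 3 and continuity, some rational route ends within $r/4$ of $x^*$. These data form a program.

Suppose there are infinitely many attempts, and consider those that run this program. Their starting times tend to infinity, so the initial points of their second stages tend to $\bar\mu$. In Stages 2 and 3 they use finitely many bounded zones. Hence the martingale series $\sum a_t(Z_t-D_t)$, restricted to these steps, converges almost surely.

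Stage 2 is therefore an Euler scheme for the route in which the step sizes and the accumulated perturbations tend to zero. By the discrete Gronwall inequality, it ends within $r/2$ of $x^*$ in all sufficiently late attempts with this program.

In Stage 3 put $U_t=\|\hat\mu_t-x^*\|^2$. As long as $U_{t-1}\le r^2$, (5) gives

$$U_t-U_{t-1}\le2a_t(\hat\mu_{t-1}-x^*)'(Z_t-D_t)+Ca_t^2,$$

where $C$ depends on the program. The right sides, taken over all such steps, form an almost surely convergent series. In a late attempt their partial sums are below $r^2/2$, so $U_t$ never exceeds $r^2$.

Throughout such a stage we then have

$$\sum a_t(\delta-I_t)\le\sum a_t(A_t-I_t)<1$$

and

$$\|\hat\mu_t-\tilde\mu_t\|\le2r+\|x_0-\mu_1\|+\|\tilde\mu_t-\mu_1\|<b,$$

provided that it begins late enough. That attempt is never abandoned, a contradiction.

The statements about $R(\delta)$ follow from Lemma 2 and Theorem 1. ■

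REMARKS.

1. The rule of Theorem 2 shows that (3) cannot be improved, even for rules that do not know the means or weights. It is not offered for practical use, and no rate in $t$ is claimed.

2. The error does not become small because wrong samples are weeded out. Put $\mu_1=0$, and let $P_i$ be the law of class $i$. For every $K=-K$,

$$P_i(K)=e^{-\|\mu_i\|^2/2}\int_K\cosh(\mu_i'z)\,dP_1(z)\ge e^{-\|\mu_i\|^2/2}P_1(K).$$

A zone at the true mean thus always admits a proportion of wrong samples that is bounded below. The construction makes their effects cancel.

3. For noncollinear means, the hypothesis of Lemma 2(b) holds for almost all weights. A third class can therefore make $R(\delta)$ vanish, which never happens with two.

## 5. EXAMPLES AND THE WORST CASE

### 5.1. TWO CLASSES

Let $\Delta=\|\mu_2-\mu_1\|$, so that $\Lambda(u)=\log(q_1+q_2e^{\Delta u})$ with $q_1>q_2$. Then

$$\Lambda'''(0)=\Delta^3q_1q_2(q_1-q_2)\ne0,$$

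and $J=3$. Since $\Lambda'$ is positive and increasing, $\Lambda(u)-\Lambda(-u)\ge u\Lambda'(0)$ for $u>0$. Thus (H4) holds, and Theorems 1 and 2 give the following.

COROLLARY. *For two classes and $N\ge2$,*

$$c\,\delta^{1/3}\le R(\delta)\le C\delta^{1/3}\quad\text{for all small }\delta.$$

*For two classes and $N=1$, $R(\delta)\ge c$ for all $\delta\in(0,1)$.*

### 5.2. ANY NUMBER OF CLASSES

THEOREM 3. *Let $N\ge2$ and $0<\epsilon<1/2$. Put*

$$J^*=\begin{cases}4,&\epsilon\le1/3,\\ 8,&1/3<\epsilon\le7/15,\\ 12,&7/15<\epsilon<1/2.\end{cases}$$

*Every mixture satisfying* (H2) *and* (H3) *with this $\epsilon$ has $R(\delta)\le C\delta^{1/J^*}$ for small $\delta$. Some such mixture, with at most $J^*+2$ classes, has $R(\delta)\ge c\,\delta^{1/J^*}$ for all $\delta\in(0,1)$.*

*Proof.* Let $h_i$ be the orthonormal Hermite polynomials for $\phi$, and let $\Gamma_n=\sum_{i=0}^nh_i^2$. Put $c_k=1/\Gamma_{2k}(0)$. Then

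$$c_0=1,\qquad c_1=2/3,\qquad c_2=8/15,\qquad c_3=16/35.$$

So $J^*=4k$, where $c_k\le1-\epsilon<c_{k-1}$.

*Upper bound.* By Theorem 2 it suffices to show that $J\le4k$.

Let $f=h_{2k}$, with zeros $\pm y_1,\ldots,\pm y_k$. The Christoffel–Darboux formula and the equation $f''=yf'-2kf$ give $\Gamma_{2k}=f^2+f'^2-ff''$. Differentiating once more,

$$\Gamma_{2k}'=ff'+y(f'^2-ff'')=-y^2f^2\left(\frac{f'}{yf}\right)'=4y^3f^2\sum_{i=1}^k\frac1{(y^2-y_i^2)^2}.$$

Hence $\Gamma_{2k}$ is least at 0.

Suppose that $J>4k$. On some line, the cumulants of $\sum q_i\langle\Delta_i\rangle$ of orders $3,\ldots,4k$ all vanish. After standardization this law has the first $4k$ moments of $N(0,1)$, and an atom of mass $q_1$ at some point $a$. Integrating the square of $\sum_{i\le2k}h_i(a)h_i(y)$ gives

$$q_1\Gamma_{2k}(a)^2\le\Gamma_{2k}(a).$$

Thus $q_1\le c_k$. But (2) gives $q_1>\epsilon_1\ge c_k$, a contradiction.

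*Lower bound.* We use Gauss quadrature in the following form [15]. Suppose that a linear functional on real polynomials is positive on the squares of all nonzero polynomials of degree less than $n$. Then a unique positive measure with $n$ atoms agrees with it up to degree $2n-1$. This measure depends continuously on the moments. If the functional is integration against a positive density on an open interval, the atoms lie in that interval.

Fix $q$ with $1-\epsilon<q<c_{k-1}$. For $\beta>0$, write

$$\phi(y-\beta)=\phi(|y|+\beta)+\psi(y),$$

where $\psi$ is positive on $(0,\infty)$ and zero elsewhere.

For polynomials $P$ of degree less than $2k$, the Cauchy–Schwarz inequality gives

$$P(0)^2\le\Gamma_{2k-1}(0)\int P^2\phi=c_{k-1}^{-1}\int P^2\phi.$$

So, for small $\beta$, the functional

$$P\mapsto\int P(y)\,\phi(|y|+\beta)\,dy-qP(0)$$

has a quadrature $Q_1$ with $2k$ atoms. By uniqueness $Q_1$ is symmetric. Having an even number of atoms, it has none at 0.

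Choose $y^*$ larger than every atom of $Q_1$. For small $\eta>0$, the functional $P\mapsto\int P\psi-\eta P(y^*)$ has a quadrature $Q_2$ with $2k$ atoms, all positive. The probability measure

$$Q=q\langle0\rangle+Q_1+Q_2+\eta\langle y^*\rangle$$

has at most $4k+2$ atoms and the first $4k-1$ moments of $N(\beta,1)$.

For each atom $y$ of $Q$, place a class at the point $sy$ of the first axis, with weight proportional to $Q(\{y\})e^{s^2y^2/2}$. Class 1 is the one at 0. As $s$ runs over $(0,\infty)$, its weight moves continuously from $q$ to 0. Fix $s$ so that this weight is $1-\epsilon$.

The law $\sum q_i\langle\Delta_i\rangle$ is now $Q$ scaled by $s$, so $J\ge4k$. Also, $Q$ is a symmetric measure plus a nonzero measure on $(0,\infty)$. This gives $\bar\mu\ne0$, and $\Lambda(u)>\Lambda(-u)$ for $u>0$. The ratio in (H4) tends to $2s\beta>0$ as $u\to0$. As $u\to\infty$ it tends to $\max_i\Delta_i+\min_i\Delta_i$, which is positive by the choice of $y^*$. So (H3) and (H4) hold, and Theorem 1 completes the proof. ■

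## APPENDIX A: PROOF OF LEMMA 1

Put $\mu_1=0$ and take the oriented line of (H4) as the first axis. Then $p(x)$ is proportional to $\exp(-\|x\|^2/2+\Lambda(x_1))$. Define

$$H(v,u)=\frac12\int_{-1}^1\Lambda'(v+su)\,ds.$$

By (H4) and the boundedness of $\Lambda''$, there are $h>0$ and $0<r_0\le\min(h/2,1)$ such that

$$h\le H(x_1,u)\le C\quad\text{for all }u\text{ and }\|x\|\le r_0.$$

Fix such an $x$. Then $h/2\le\|g(x)\|\le C$. Put

$$\ell(z)=\frac12\log\frac{p(x+z)}{p(x-z)}=z_1H(x_1,z_1)-x'z,$$

$$T(z)=g(x)'z=z_1H(x_1,0)-x'z.$$

Let $\nu$ be the probability measure with density $\frac12[p(x+z)+p(x-z)]$. This density is at most $Ce^{-\|z\|^2/4}$ everywhere, and at least $c$ on the unit ball. For $K=-K$,

$$A(x,K)=\nu(K),\qquad g(x)'D(x,K)=\int_KT\tanh\ell\,d\nu.\tag{A.1}$$

We compare $\ell$ with $T$. If $|x'z|\le h|z_1|/2$, both have the sign of $z_1$, and their absolute values lie between $h|z_1|/2$ and $C|z_1|$. Hence $T\ell\ge cT^2$.

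Otherwise $|z_1|\le2\|x\|\|z\|/h$. By the definition of $J$ and the boundedness of $\Lambda'''$, we have $|\Lambda'''(u)|\le C|u|^{J-3}$ for all $u$. Taylor's formula then gives

$$|\ell-T|\le C|z_1|^3(|x_1|+|z_1|)^{J-3}\le\eta(z),$$

where

$$\eta(z)=C\|x\|^J\|z\|(1+\|z\|)^{J-1}.$$

If $|T|>2\eta$, then $T\ell\ge T^2/2$. If $|T|\le2\eta$, then $T\tanh\ell\ge-6\eta^2$ and $T^2\le4\eta^2$. In all cases, therefore,

$$T\tanh\ell\ge c\min(T^2,1)-10\eta^2\,\mathbf 1\{|T|\le2\eta\}.\tag{A.2}$$

Under $\nu$, the variable $T$ has a density bounded by $C$. So $|T|\ge c\,\nu(K)$ on at least half of the mass of $K$, and

$$\int_K\min(T^2,1)\,d\nu\ge c\,\nu(K)^3.\tag{A.3}$$

On the shell $n\le\|z\|<n+1$ we have $\eta\le C\|x\|^J(n+2)^J$. The part of the shell where $|T|\le2\eta$ lies in a slab and has volume at most $C\|x\|^J(n+2)^{J+N-1}$. Thus

$$\int\eta^2\,\mathbf 1\{|T|\le2\eta\}\,d\nu\le C\|x\|^{3J}\sum_{n\ge0}(n+2)^{3J+N-1}e^{-n^2/4}\le C\|x\|^{3J}.$$

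Together with (A.1)–(A.3), this proves (a).

For (b), let $K$ lie between the centered balls of radii $s$ and $\kappa s$. Then

$$\int_K\min(T^2,1)\,d\nu\ge c\min(s,1)^{N+2},\qquad\int_K\eta^2\,d\nu\le C\|x\|^{2J}\kappa^{N+2}\min(s,1)^{N+2}.$$

When $\|x\|^{2J}\kappa^{N+2}$ is small, the negative term of (A.2) contributes at most half as much as the positive term. Now use (A.3). ■

## APPENDIX B: PROOF OF LEMMA 2

We first show that, if a point is not holdable, then $p$ is nearly symmetric on some hyperplane through it.

LEMMA 4. *Let $N\ge2$, let $\|\mu_i-x\|^2\le M$ for all $i$, and let $\delta$ be small. Suppose that a unit vector $\xi$ satisfies*

$$\xi'D(x,K)\ge0\quad\text{for every ellipsoid }K\text{ with }A(x,K)>\delta.\tag{B.1}$$

*For a unit vector $u\perp\xi$, put $w_i=\epsilon_i\phi(\xi'(\mu_i-x))$ and $y_i=u'(\mu_i-x)$. Then, for every smooth $\chi$,*

$$\Big|\sum_iw_iy_i\,\chi(y_i^2)\Big|\le C\delta\,\|\chi\|_{C^{m-1}[0,M]}.\tag{B.2}$$

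*The constant $C$ and the required smallness of $\delta$ depend only on $p$ and $M$.*

*Proof.* The joint density of $\tau=\xi'(X-x)$ and $s=u'(X-x)$ is

$$f(\tau,s)=\sum_i\epsilon_i\,\phi(\tau-\xi'(\mu_i-x))\,\phi(s-y_i).$$

For $1\le L\le2$ and $h=C_1\delta\le1$, consider the two elliptic cylinders

$$K_\pm=\{(\tau/h\mp s)^2+s^2/L^2\le1\}.$$

Their cross sections have area $\pi hL$ and lie in the rectangle $|\tau|\le3h$, $|s|\le2$, where $f\ge c$. So $A(x,K_\pm)>\delta$ if $C_1$ is large. Up to a null set, each cylinder is an increasing union of ellipsoids. Hence (B.1) gives $\xi'D(x,K_\pm)\ge0$.

Replacing $f(\tau,s)$ by $f(0,s)+O(h)$ and integrating over $\tau$, we find

$$\xi'D(x,K_\pm)=\pm2h^2F(L)+O(h^3),\qquad F(L)=\int_{-L}^Ls\sqrt{1-s^2/L^2}\,f(0,s)\,ds.$$

The two signs together give $|F(L)|\le C\delta$ for $1\le L\le2$.

Put $v_i=y_i^2$ and $U(\chi)=\sum_iw_iy_i\chi(v_i)$. Expanding $\phi(s-y_i)$ shows that $F(L)=U(\Phi_L)$, where

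$$\Phi_L(v)=e^{-v/2}\sum_{n\ge0}\frac{v^nL^{2n+3}}{(2n+1)!}\int_{-1}^1s^{2n+2}\sqrt{1-s^2}\,\phi(Ls)\,ds.$$

This function is entire in $(L,v)$.

By Newton's interpolation formula, $U$ is a combination of divided differences, with repeated nodes allowed:

$$U(\chi)=\sum_{l=1}^m\alpha_l\,\chi[v_1,\ldots,v_l].$$

Thus $|U(\chi)|\le\|\chi\|_{C^{m-1}}\sum|\alpha_l|$. It remains to prove

$$\sum_l|\alpha_l|\le C\sup_{1\le L\le2}|U(\Phi_L)|$$

for all functionals of this form.

The supremum is continuous in $(\alpha,v)$ on the compact set $\{\sum|\alpha_l|=1\}\times[0,M]^m$. So it suffices to show that it does not vanish there. If it did, analyticity would give $U(\Phi_L)=0$ for all $L$. Looking successively at the lowest power of $L$ would give $U(v^ne^{-v/2})=0$ for all $n$. By Hermite interpolation, $U$ would vanish on all smooth functions. Applying it to $\prod_{i<l}(v-v_i)$ would give $\alpha_l=0$ for every $l$, a contradiction. ■

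Let $\Pi_\xi$ be the orthogonal projection onto $\xi^\perp$. We shall use the following consequence of Lemma 4.

(S) *If triples $(x_n,\xi_n,\delta_n)$ satisfying* (B.1) *converge to $(x,\xi,0)$, then the measure*

$$Q_{x,\xi}=\sum_i\epsilon_ie^{-\|\mu_i-x\|^2/2}\,\big\langle\Pi_\xi(\mu_i-x)\big\rangle$$

*is symmetric about the origin.*

Indeed, passing to the limit in (B.2) with $\chi$ a monomial shows that all odd moments of $\sum w_i\langle\Pi_\xi(\mu_i-x)\rangle$ vanish in every direction. This measure is therefore symmetric. Multiplying it by the even function $\sqrt{2\pi}\,e^{-\|z\|^2/2}$ gives $Q_{x,\xi}$.

For the rest of this appendix, put $\mu_1=0$.

*Proof of Lemma* 2(b). If the assertion fails, (S) makes some $Q_{0,\xi}$ symmetric. The means are not collinear, so this measure has an atom $z\ne0$. Its masses at $z$ and $-z$ are equal sums over disjoint nonempty sets of classes, contrary to the hypothesis.

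*Proof of Lemma* 2(a). Fix a unit vector $\omega$ that is neither parallel nor orthogonal to any nonzero vector $\mu_i\pm\mu_l$. It suffices to find $c>0$ such that $r\omega$ is $cr^J$-holdable for all small $r>0$.

If there is no such $c$, there is a sequence of triples $(r\omega,\xi,\delta)$ satisfying (B.1) with

$$r\to0,\qquad\delta=o(r^J),\qquad\xi\to\xi_0.$$

All limits below are taken along this sequence or a subsequence.

First, $\xi_0\ne\pm\omega$. Otherwise $\Pi_{\xi_0}$ would be injective on the set of points $\pm\mu_i$. The symmetry of $Q_{0,\xi_0}$ would then make $\sum\epsilon_i\langle\mu_i\rangle$ symmetric, contradicting $\bar\mu\ne0$.

Let $S$ be the set of classes with $\mu_i=\Delta_i\xi_0$ for some real $\Delta_i$. It contains class 1. Define $q_i$ and $\Lambda$ by (2), so that $\Lambda=0$ if $S=\{1\}$. Write

$$\xi_0=\beta\xi+\sigma\zeta,\qquad\zeta\perp\xi,\quad\|\zeta\|=1,\quad\sigma\ge0,\quad\beta^2+\sigma^2=1.$$

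Then $\beta\to1$ and $\sigma\to0$. We may assume that $\zeta\to\zeta_0\perp\xi_0$.

Choose a unit vector $u_0\perp\xi_0$ that is not orthogonal to $\omega$, to $\zeta_0$, or to any $\mu_i$ with $i\notin S$. This is possible because none of these vectors is parallel to $\xi_0$. Take unit vectors $u\perp\xi$ tending to $u_0$. The numbers

$$\gamma=u'\zeta,\qquad\theta=u'\omega/\gamma$$

have finite nonzero limits. For $i\notin S$, the number $y_i$ of Lemma 4 has a nonzero limit. For $i\in S$,

$$y_i=\gamma Y_i,\qquad Y_i=\sigma\Delta_i-r\theta\to0.$$

Also $w_i=\epsilon_i\phi(\beta\Delta_i-r\xi'\omega)$ for $i\in S$. Since $\beta^2+\sigma^2=1$, it follows that

$$w_ie^{-Y_i^2/2}=W\,q_ie^{\tau\Delta_i},\qquad\tau=r(\beta\,\xi'\omega+\sigma\theta),$$

where $W$ does not depend on $i$ and has a positive limit.

Let $\chi_0$ be a fixed smooth function equal to 1 near 0 and to 0 near the limits of $y_i^2$, $i\notin S$. Apply (B.2) to the functions

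$$\chi_0(v)e^{-v/(2\gamma^2)}\qquad\text{and}\qquad v\,\chi_0(v)e^{-v/(2\gamma^2)},$$

whose norms stay bounded. If $Y$ takes the values $Y_i$, $i\in S$, with probabilities proportional to $q_ie^{\tau\Delta_i}$, we obtain

$$EY=O(\delta),\qquad EY^3=O(\delta).$$

Since $Y$ is bounded, its third central moment is $O(\delta)$ as well. In terms of $\Lambda$,

$$\sigma\Lambda'(\tau)-r\theta=O(\delta),\qquad\sigma^3\Lambda'''(\tau)=O(\delta).\tag{B.3}$$

As $\delta=o(r)$ and $\Lambda'$ is bounded, the first relation forces $S\ne\{1\}$ and $\sigma\ge cr$. Thus $\xi_0$ is parallel to a nonzero class mean, and $\tau/r\to\xi_0'\omega\ne0$. The definition of $J$ now gives $|\Lambda'''(\tau)|\ge cr^{J-3}$. The second relation in (B.3) yields $r^J=O(\delta)$, a contradiction. ■

## APPENDIX C: PROOF OF LEMMA 3

Let $\mathcal A$ be the closure of the set of endpoints. It is invariant under the forward flow of every field $D(\cdot,K)$. Suppose that $\mathcal A\ne\mathbb R^N$, and let $d(z)$ be the distance from $z$ to $\mathcal A$.

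For $z\notin\mathcal A$, take a nearest point $x\in\mathcal A$ and put $\xi=(x-z)/d(z)$. No trajectory from $x$ can come closer to $z$, so $\xi'D(x,K)\ge0$ for every ellipsoid. By (S), $Q_{x,\xi}$ is symmetric. In particular,

$$\Pi_\xi(\mu_j-x)=-\Pi_\xi(\mu_1-x)\quad\text{for some }j.$$

That is, the line $z+\mathbb R\xi$ contains one of the midpoints $(\mu_1+\mu_j)/2$.

The Lipschitz function $d$ is differentiable almost everywhere. At such a point outside $\mathcal A$, the nearest point is unique and $\nabla d=-\xi$. Choose one of these points, $z_0$, lying on no line that joins two of the midpoints. Its line contains exactly one midpoint, say $o$.

As $z\to z_0$, the nearest points to $z$ tend to the nearest point to $z_0$. So on a small ball around $z_0$ we have

$$\xi=\pm\frac{z-o}{\|z-o\|},$$

with a fixed sign. The Lipschitz function $d(z)\pm\|z-o\|$ has zero gradient almost everywhere on this ball, and hence equals a constant $s$. Therefore $x=o+s\xi$, and $Q_{o+s\xi,\xi}$ is symmetric for all $\xi$ in an open subset of the unit sphere.

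Remove the finitely many directions for which $\Pi_\xi$ is not injective on the set of points $\pm(\mu_i-o)$. Symmetry then gives, for each $i$, a class $i^*$ with $\mu_{i^*}-o=o-\mu_i$ and

$$\epsilon_{i^*}/\epsilon_i=\exp\big(2s\,\xi'(\mu_i-o)\big).$$

Since $N\ge2$, a linear form that is constant on an open subset of the sphere is zero. Hence $\epsilon_{i^*}=\epsilon_i$ for all $i$, and $\bar\mu=o$. But $\epsilon_1>1/2$ forces $1^*=1$, so $o=\mu_1$. This contradicts (H3). ■

## REFERENCES

1. A. Pal (Pathak) and S. K. Pal, Effect of wrong samples on the convergence of learning processes. II. A remedy, *Inform. Sci.* 60:77–105 (1992).
2. A. Pal (Pathak) and S. K. Pal, Effect of wrong samples on the convergence of learning process, *Inform. Sci.* 53:191–201 (1991).
3. Y. T. Chien, The threshold effect of a nonlinear learning algorithm for pattern recognition, *Inform. Sci.* 2:351–358 (1970).
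4. S. K. Pal, A. K. Datta, and D. Dutta Majumder, A self-supervised vowel recognition system, *Patt. Recogn.* 12:27–34 (1980).
5. A. Pathak and S. K. Pal, A generalised learning algorithm based on guard zones, *Patt. Recogn. Lett.* 4:63–69 (1986).
6. S. K. Pal, A. Pathak, and C. Basu, Dynamic guard zone for self-supervised learning, *Patt. Recogn. Lett.* 7:135–144 (1988).
7. A. Pal (Pathak) and S. K. Pal, Generalized guard-zone algorithm (GGA) for learning: automatic selection of threshold, *Patt. Recogn.* 23:325–335 (1990).
8. P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.* 35:73–101 (1964).
9. K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, *IEEE Trans. Inform. Theory* 21:32–40 (1975).
10. S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference, *IEEE Trans. Inform. Theory* 71 (2025).
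11. I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, Efficient multivariate robust mean estimation under mean-shift contamination, arXiv:2502.14772 (2025).
12. N. N. Petrov, Controllability of autonomous systems, *Differ. Uravn.* 4:606–617 (1968).
13. J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* 19:277–304 (1969).
14. H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
15. N. I. Akhiezer, *The Classical Moment Problem*, Oliver and Boyd, Edinburgh, 1965.
16. S. Portnoy, Exact probability bounds under moment-matching restrictions, arXiv:1411.2566 (2014).
17. A. Girish, S. Shamai, and E. Telatar, On entropy-constrained Gaussian channel capacity via the moment problem, arXiv:2501.13814 (2025).
18. I. Diakonikolas, D. M. Kane, and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, arXiv:1611.03473 (2016).
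19. Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, arXiv:1807.07237 (2018).
20. J. J. Deely and R. L. Kruse, Construction of sequences estimating the mixing distribution, *Ann. Math. Statist.* 39:286–288 (1968).
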